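# SMOOTH BACKFITTING FROM MARGINALS: THE CRITICAL DIMENSION FOR EVERY ANALYTIC LINK

Claude

*Autonomous unpublished manuscript*

Smooth backfitting in an ordinary additive model uses kernel smoothers of dimension at most two. Its extension to generalized additive models smooths over all $d$ covariates at once. For every real-analytic link and an unknown design density, we find the smallest $k$ such that the $k$-dimensional marginal densities and regression functions determine the components. There are two exact thresholds, which differ by at most one. The first is for identification on some open set of models. The second is for identification under all designs when the additive function takes values in a suitable interval. A reduction below $d$ is possible only if the inverse link is a ratio of exponential polynomials. The required fraction $k/d$ then tends to $1-1/N$, where $N$ is the least number of exponents in such a ratio. For the probit and complementary log-log links no reduction is possible. On the identified classes, given suitable bounds for the components, we construct a smooth backfitting estimator from $k$-dimensional smoothers. It has the univariate rate and, up to norming constants, the oracle bias, though in general not the oracle variance.

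**1. Introduction.** Let $Y$ be a response and $\mathbf X$ a covariate vector with an unknown density $p$ on $[0,1]^d$, $d\ge2$. A generalized additive model with a known link $g=\mu^{-1}$ specifies that

$$
(1)\qquad E(Y\mid \mathbf X=\mathbf x)=\mu(\eta(\mathbf x)),\qquad \eta(\mathbf x)=\eta_1(x_1)+\cdots+\eta_d(x_d).
$$

The components can be estimated at the univariate rate; see Stone [13]. We ask how many covariates must be considered jointly in order to do so.

For the identity link the answer is two. The smooth backfitting estimator of Mammen, Linton and Nielsen [11] is built from one- and two-dimensional smoothers. For general links, Horowitz and Mammen [8] gave a two-stage procedure. Yu, Park and Mammen [16] introduced a smoothed quasilikelihood, and showed that its local linear version has the oracle bias and variance. That method was extended to varying coefficients by Lee, Mammen and Park [10] and to streaming data by Yang and Yao [15].

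Section 5 of [16] discusses the cost of high dimensions and observes that the inner iteration needs only bivariate marginals of certain weight functions. Those weights, however, are recomputed from a $d$-dimensional smoother at every outer step. This leaves open whether the results of [16] could be obtained from smoothers of lower dimension, as in [11].

We determine how far the dimension can be lowered. To each analytic link we attach a sequence $\nu(1),\nu(2),\ldots$, defined at (3). Suppose that $s=d-k$ covariates are integrated out, in all possible ways. Some open set of models remains identified if and only if $\nu(s)<d$. Identification under all designs, for $\eta$ with values in a suitable interval, holds if and only if $\nu(s+1)\le d$. It follows that links fall into three groups.

- If $\mu$ is rational, a bounded dimension suffices.
- If $\mu$ is any other ratio of exponential polynomials, asymptotically one of the fractions $1/2,2/3,3/4,\ldots$ of the covariates is necessary and sufficient. All these fractions occur in the family of Aranda-Ordaz [1].
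- For every other link all $d$ covariates are needed. At any model without constant components, *every* small additive perturbation of $\eta$ can then be hidden from all $(d-1)$-dimensional marginals by a small change of $p$.

The lower bounds use positive $C^1$ densities and $C^2$ components, as in [16].

The closest related work concerns parametric regression with missing covariates. Ray Choudhury et al. [12] studied logistic regression with an unknown covariate law and coordinates missing independently. They proposed a monotone estimating equation, and their lower bound uses logistic models that are indistinguishable when too few covariates are seen. Learning from a few attributes per example goes back to Ben-David and Dichterman [3] and Cesa-Bianchi, Shalev-Shwartz and Shamir [5]. Bullins, Hazan and Koren [4] proved impossibility results in that setting, notably for the absolute and hinge losses. Approximate fits from low-order summaries were proposed by Huggins, Adams and Broderick [9] and by Gilotte, Ben Yahmed and Rohde [7]. Our contribution is the exact answer for an arbitrary analytic link with nonparametric components.

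Section 2 introduces $\nu$ and the estimator. Section 3 states the results, and Section 4 evaluates them for common links. All proofs are in Section 5.

**2. Estimation with marginal smoothers.** Throughout, $\mu$ is real-analytic on an open interval $J$ and $\mu'>0$. A decreasing link is covered by changing the sign of $\eta$. We write $[d]=\{1,\ldots,d\}$, fix $1\le k<d$, and put $s=d-k$. The sum of the coordinates of a vector $\mathbf u$ is denoted by $u_+$.

2.1. *Marginals and twins.* A *model* is a pair $(p,\eta)$, where $p$ is a positive $C^1$ density on $[0,1]^d$ and $\eta$ is an additive $C^2$ function with values in $J$. Models carry the $C^1\times C^2$ topology. We absorb the intercept into $\eta_1$, require $\int_0^1\eta_j=0$ for $j\ge2$, and write $\boldsymbol\eta(\mathbf x)=(\eta_1(x_1),\ldots,\eta_d(x_d))$.

The *marginals* of a model are the functions

$$
\int p(\mathbf x)\,d\mathbf x_{-S},\qquad \int \mu(\eta(\mathbf x))p(\mathbf x)\,d\mathbf x_{-S},\qquad S\subset[d],\ |S|=k.
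$$

They are the limits of the $k$-dimensional kernel averages of $1$ and of $Y$. Two models are *twins* if they have the same marginals but different $\eta$. A set of models is *identified* if it contains no pair of twins.

2.2. *Representations of the link.* A *representation of type* $(M,N)$ is an identity

$$
(2)\qquad a\mu=b\ \text{ on }J,\qquad a\not\equiv0,\qquad a,b\in\operatorname{span}_{\mathbb C}\{t^re^{\lambda_it}:0\le r<m_i,\ 1\le i\le N\}.
$$

Here the exponents $\lambda_i\in\mathbb C$ are distinct, $m_i\ge1$, and $M=m_1+\cdots+m_N$. For every integer $s\ge1$ define

$$
(3)\qquad \nu(s)=\min\{M+N(s-1):\mu\text{ has a representation of type }(M,N)\},
$$

with $\nu\equiv\infty$ if there is no representation. If $\nu$ is finite, then $1\le N\le M$ gives

$$
(4)\qquad \nu(s)<\nu(s+1)\le2\nu(s).
$$

Suppose that a representation has $M+N(s-1)<d$. For each $j$, choose disjoint sets $G_{j1},\ldots,G_{jN}\subset[d]\setminus\{j\}$ with $|G_{ji}|=m_i+s-1$. Put

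$$
W_j(\mathbf u)=c_j\exp\Big(-\sum_i\lambda_i\sum_{l\in G_{ji}}u_l\Big),\qquad A_j(\mathbf u)=\operatorname{Re}\{W_j(\mathbf u)a(u_+)\},
$$

$$
\Psi_j(y,\mathbf u)=\operatorname{Re}\{W_j(\mathbf u)[ya(u_+)-b(u_+)]\}.
$$

Thus $\Psi_j(y,\mathbf u)=A_j(\mathbf u)[y-\mu(u_+)]$ when $u_+\in J$. We fix $t_0\in J$ with $a(t_0)\ne0$ and choose $c_j$ so that $W_j(\mathbf u^0)a(t_0)\mu'(t_0)=1$ at $\mathbf u^0=(t_0,0,\ldots,0)$.

The function $W_j(\mathbf u)e^{\lambda_iu_+}$ does not involve the variables in $G_{ji}$. A monomial of $u_+^r$ with $r<m_i$ restores at most $m_i-1$ of them. Hence $\Psi_j$ is the real part of a finite sum of products of univariate functions, each product omitting at least $s$ variables other than $u_j$. Grouping these products gives

$$
(5)\qquad \Psi_j(y,\mathbf u)=\sum_{S\ni j,\ |S|=k}\Psi_{jS}(y,\mathbf u_S),
$$

with each $\Psi_{jS}$ affine in $y$.

If $M+Ns\le d$, we may instead take disjoint sets $G_i\subset[d]$ of sizes $m_i+s$, the same for all $j$. Each product then omits $s+1$ variables, so (5) still holds, and $A_j=A$ does not depend on $j$. We call this the *common choice*. For the logit link, $\Psi_j$ is proportional to $y\exp(-\sum_{l\in G}u_l)-(1-y)\exp(\sum_{l\notin G}u_l)$ for a set $G$. Residuals of this form are familiar from doubly robust estimation; see Tan [14].

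2.3. *Backfitting equations.* For each $S$ with $|S|=k$, let $\mathbb P_{nS}$ be the empirical measure of $n$ independent copies of $(\mathbf X_S,Y)$. These samples may all come from one *complete* sample of $(\mathbf X,Y)$, or they may be *separate*, that is, mutually independent.

We use the boundary corrected kernel of [16],

$$
K_h(x,v)=K^0\Big(\frac{x-v}h\Big)\Big/\int_0^1K^0\Big(\frac{t-v}h\Big)\,dt,\qquad x,v\in[0,1].
$$

Let $\mathbb B$ be the space of tuples $\theta=(\theta_1,\ldots,\theta_d)$ of continuous functions $\theta_j=(\theta_{j1},\theta_{j2})^T$ on $[0,1]$, with the supremum norm. Let $\Pi$ subtract $\int\theta_{j1}$ from $\theta_{j1}$ for each $j\ge2$, and put $\mathbb B_0=\Pi\mathbb B$. Define

$$
\mathbf z_l=(1,(v_l-x_l)/h_l)^T,\qquad U_l=\mathbf z_l^T\theta_l(x_l).
$$

With these evaluated at $v_l=X_l$, set

$$
\widehat F_j(\theta)(x_j)=\sum_{S\ni j}\mathbb P_{nS}\int\Psi_{jS}(Y,\mathbf U_S)\,\mathbf z_j\prod_{l\in S}K_{h_l}(x_l,X_l)\,d\mathbf x_{S\setminus j}.
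$$

By the product structure of $\Psi_{jS}$, all integrals here factor into one-dimensional ones.

Let $\mathcal U=\prod_j\mathcal U_j$ be a compact box on which $u_+\in J$. Let $\Theta$ be the convex set of $\theta\in\mathbb B_0$ with $\theta_{j1}(x)\pm\theta_{j2}(x)\in\mathcal U_j$ for all $j$ and $x$. The estimator is $\widehat\eta_j=\widehat\theta_{j1}$, where

$$
(6)\qquad \Pi\widehat F(\widehat\theta)=0,\qquad\widehat\theta\in\Theta.
$$

**3. Identification and asymptotic properties.** We begin with the conditions used for the estimator. The identification results need only the standing assumptions of Section 2.

ASSUMPTIONS.

A1. Equation (1) holds for a model $(p,\eta)$, and the range of $\boldsymbol\eta$ lies in the interior of $\mathcal U$.

A2. The function $\operatorname{var}(Y\mid\mathbf X=\mathbf x)$ is continuous, and $E|Y|^{r_0}<\infty$ for some $r_0>5/2$.

A3. $K^0$ is a symmetric Lipschitz density on $\mathbb R$ that vanishes outside $[-1,1]$, and $n^{1/5}h_j\to\delta_j>0$.

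A4. The weights $w_j=A_j(\mathbf u)\mu'(\widetilde u_+)p(\mathbf x)$, for $\mathbf u,\widetilde{\mathbf u}\in\mathcal U$ and $\mathbf x\in[0,1]^d$, satisfy

$$
(7)\qquad \inf w_1-\sqrt d\,\max_j\sup|w_j-w_1|\ge c_0>0.
$$

Condition A4 holds in each of the following cases.

(a) $\mathcal U$ is a small box around $\mathbf u^0$, and $p$ is uniformly close to $1$.

(b) The common choice is used, $\mathcal U$ is a small box around $\mathbf u^0$, and $p$ is arbitrary.

(c) The common choice is used, the exponents are real, $a$ is real without zeros in $J$, and both $\mathcal U$ and $p$ are arbitrary.

Indeed, in (a) all $w_j$ are close to $1$, while in (b) and (c) they are equal and positive.

3.1. *The critical dimensions.* Our main result is the following.

THEOREM 1 (Critical dimensions).

(i) *Some nonempty open set of models is identified if and only if $\nu(s)<d$.*

(ii) *There is a nonempty open interval $J'\subset J$ such that the set of all models with $\eta$ valued in $J'$ is identified if and only if $\nu(s+1)\le d$. One may take $J'=J$ if some representation with $M+Ns\le d$ has real exponents and a real $a$ without zeros in $J$.*

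Let $k_1$ and $k_2$ be the least values of $k$ satisfying the conditions in (i) and (ii), respectively. Each is set to $d$ if no $k<d$ qualifies. Let $N_0$ be the least $N$ among all representations.

COROLLARY 1. *We have $k_1\le k_2\le k_1+1$. If $\mu$ has no representation, then $k_1=k_2=d$. Otherwise $k_1/d$ and $k_2/d$ tend to $1-1/N_0$ as $d\to\infty$. They are of order $1/d$ exactly when $\mu$ is rational.*

The next theorem describes how much is lost below the first threshold.

THEOREM 2 (Extent of nonidentification). *Let $(p,\eta)$ be any model with no constant component.*

(i) *Suppose $d<\nu(s)$. There are $\varepsilon,C>0$ such that every additive $C^2$ function $\widetilde\eta$ with $\|\widetilde\eta-\eta\|_{C^1}<\varepsilon$ belongs to a model $(\widetilde p,\widetilde\eta)$ with the same marginals as $(p,\eta)$ and with $\|\widetilde p-p\|_{C^1}\le C\|\widetilde\eta-\eta\|_{C^1}$.*

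(ii) *Suppose $d=\nu(s)$. For every $\xi\ne0$ in a subspace of finite codimension of the additive $C^2$ functions, and all small $t\ne0$, there are twins $(p_t,\eta+t\xi)$ and $(\widetilde p_t,\eta)$. Both densities tend to $p$ in $C^1$ as $t\to0$.*

REMARK 1. Let $Y$ take two values that enclose the regression functions of a pair of twins. For a binary link these can be $0$ and $1$. The twins then give the same law to every $(\mathbf X_S,Y)$ with $|S|=k$, so no estimator based on separate samples is consistent at both. For a complete sample, the same is true of any estimator whose limit is a function of the marginals. The lower bounds do not cover methods that exploit a known nonbinary response family beyond its mean.

3.2. *Local linear smooth backfitting.* Put $\kappa_2=\int t^2K^0(t)\,dt$, and let $\beta_j^0=\frac12\delta_j^2\kappa_2\eta_j''$ be the oracle bias. Under our norming it becomes

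$$
\beta_1=\beta_1^0+\sum_{j\ge2}\int\beta_j^0,\qquad \beta_j=\beta_j^0-\int\beta_j^0\quad(j\ge2).
$$

With all functions evaluated at $(Y,\boldsymbol\eta(\mathbf X))$, let $\sigma_j^2(x)=E(\Psi_j^2\mid X_j=x)$ for a complete sample, and $\sigma_j^2(x)=\sum_SE(\Psi_{jS}^2\mid X_j=x)$ for separate samples. Writing $p_j$ for the density of $X_j$, define

$$
V_j(x)=\frac{\sigma_j^2(x)\int(K^0)^2}{\delta_j\,p_j(x)\,\{E[A_j(\boldsymbol\eta(\mathbf X))\mu'(\eta(\mathbf X))\mid X_j=x]\}^2}.
$$

THEOREM 3 (Rates and asymptotic distributions). *Suppose that $\nu(s)<d$ and that A1–A4 hold. With probability tending to one, (6) has exactly one solution. It satisfies*

$$
\max_j\sup_{x\in[0,1]}|\widehat\eta_j(x)-\eta_j(x)|=O_p(n^{-2/5}\sqrt{\log n}).
$$

*For $x_1,\ldots,x_d\in(0,1)$, the variables $n^{2/5}[\widehat\eta_j(x_j)-\eta_j(x_j)]$ converge jointly in law to independent $N(\beta_j(x_j),V_j(x_j))$ variables.*

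REMARK 2. The rate and bias of [16] therefore survive at the critical dimension $k_1$ in case (a), and at $k_2$ in cases (b) and (c). The variance generally does not. For a complete sample, the Cauchy–Schwarz inequality shows that $V_j$ is at least the variance in [16] under a correctly specified variance function.

**4. Examples.** Table 1 gives the thresholds for common links. In every row, $k_2$ is the exact dimension needed to identify the class of *all* models, because the representations used satisfy the last condition of Theorem 1(ii).

TABLE 1. *Critical dimensions. Entries larger than $d$ are to be replaced by $d$.*

| Link | $\nu(s)$ | $k_1$ | $k_2$ |
|---|---|---|---|
| Identity, reciprocal | $s+1$ | $2$ | $2$ |
| $\mu$ rational of degree $r$ | $s+r$ | $r+1$ | $r+1$ |
| Log, logit | $2s$ | $\lfloor d/2\rfloor+1$ | $\lceil d/2\rceil+1$ |
| $\mu(t)=1-(1+e^t/r)^{-r}$, integer $r\ge1$ | $(r+1)s$ | $d-\lfloor\frac{d-1}{r+1}\rfloor$ | $d+1-\lfloor\frac d{r+1}\rfloor$ |
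| The same, noninteger $r>0$ | $\infty$ | $d$ | $d$ |
| Probit, complementary log-log | $\infty$ | $d$ | $d$ |
| Cauchit, inverse square | $\infty$ | $d$ | $d$ |

To verify the table, first let $\mu=b_0/a_0$ be rational in lowest terms, with $r=\max(\deg a_0,\deg b_0)$. This is a representation of type $(r+1,1)$. In any representation, the polynomial coefficients $a_i,b_i$ of $e^{\lambda_it}$ satisfy $a_ib_0=b_ia_0$. Thus some $m_i\ge r+1$, and $\nu(s)=s+r$. Type $N=1$ occurs only for rational $\mu$. The log and logit links have type $(2,2)$, so $\nu(s)=2s$ for them.

The Aranda-Ordaz function with integer $r$ has type $(r+1,r+1)$, with $a=(1+e^t/r)^r$. In any representation, $a=(a-b)(1+e^t/r)^r$. Group the exponents modulo $\mathbb Z$ and separate the powers of $t$. This yields a nonzero Laurent polynomial in $z=e^t$, formed from terms of $a$, with a root of order at least $r$ at $z=-r$. By the Vandermonde determinant it has at least $r+1$ terms. Hence $M\ge N\ge r+1$.

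A function with a representation extends meromorphically to $\mathbb C$. This excludes noninteger $r$, the cauchit link and the inverse square link. Finally, (2) implies that $a^2\mu'=ab'-a'b$ is a nonzero exponential polynomial. For the probit and complementary log-log links, $a^2\mu'$ and all its derivatives would decay faster than every exponential as $t\to\infty$. No nonzero solution of a linear differential equation with constant coefficients does so.

**5. Proofs and technical details.** We first prove the lower bounds. The idea that a system with constant coefficients is governed by its exponential solutions is classical; see Ehrenpreis [6]. Our system has variable coefficients in one direction, and we treat it directly.

We use two facts from Atiyah and Macdonald [2]. First, if $\mathcal M$ is a finitely generated module over a commutative ring and $\mathfrak a\mathcal M=\mathcal M$ for an ideal $\mathfrak a$, then some element of $1+\mathfrak a$ annihilates $\mathcal M$. Second, every maximal ideal of a polynomial ring over $\mathbb C$ in finitely many variables is the kernel of evaluation at a point.

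In Lemmas 1 and 2, $s$ is an arbitrary positive integer. We write $\partial_T=\prod_{j\in T}\partial/\partial u_j$.

LEMMA 1. *Let $s\le e<\nu(s)$, and let $J_0\subset J$ be a compact interval. There are real linear differential operators $L_T,L_T'$ on $\mathbb R^e$, whose coefficients are smooth functions of $u_+$, such that for every smooth $F$,*

$$
(8)\qquad F=\sum_{T\subset[e],\ |T|=e-s+1}\{\partial_TL_TF+\mu(u_+)\,\partial_TL_T'F\}
$$

*whenever $u_+$ is in a neighborhood of $J_0$.*

PROOF. In the coordinates $t=u_+,u_1,\ldots,u_{e-1}$, the operator $\partial/\partial u_j$ becomes $\partial+D_j$. Here $\partial=\partial/\partial t$, the operators $D_1,\ldots,D_{e-1}$ are the remaining partial derivatives, and $D_e=0$.

Fix $t_1\in J$. Let $\mathcal O$ be the ring of convergent complex power series at $t_1$, and let $\mathcal A=\mathcal O[D_1,\ldots,D_{e-1}]$. Let $\mathcal D$ be the ring of operators $\sum_rq_r\partial^r$, with finitely many $q_r\in\mathcal A$. Let $\mathcal I$ be the left ideal generated by all $\partial_T$ and $\partial_T\circ\mu$ with $|T|=e-s+1$, and put $\mathcal M=\mathcal D/\mathcal I$. Since $\partial_T$ is monic in $\partial$, the $\mathcal A$-module $\mathcal M$ is finitely generated. We show that it is zero.

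Suppose that $\mathcal M/(t-t_1)\mathcal M\ne0$. This is a finitely generated $\mathbb C[D]$-module, so it has a simple quotient. By the second fact, there are $\zeta\in\mathbb C^{e-1}$ and a nonzero linear functional $\ell$ on $\mathcal D$ that vanishes on $\mathcal I$ and satisfies

$$
\ell(qQ)=q(t_1,\zeta)\ell(Q),\qquad q\in\mathcal A,\ Q\in\mathcal D.
$$

Define the nonzero formal series $a=\sum_r\ell(\partial^r)(t-t_1)^r/r!$. Then $\ell(Q)=(Q_\zeta a)(t_1)$, where $Q_\zeta$ is $Q$ with $D$ replaced by $\zeta$. Taking $Q=\partial^r\partial_T$ and $Q=\partial^r\partial_T\circ\mu$ for all $r$ gives

$$
P_T(\partial)a=P_T(\partial)(\mu a)=0,\qquad P_T(\lambda)=\prod_{j\in T}(\lambda+\zeta_j),\quad\zeta_e=0.
$$

Thus $a$ and $b=\mu a$ are annihilated by $P(\partial)$, where $P$ is the greatest common divisor of the $P_T$. In particular, $P$ is not constant, and both series are Taylor series of exponential polynomials. By analyticity, $a\mu=b$ on $J$.

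Suppose that the value $c$ occurs $n_c$ times among $\zeta_1,\ldots,\zeta_e$. Since $T$ omits any $s-1$ indices, $-c$ has multiplicity $\max(n_c-s+1,0)$ in $P$. We have therefore found a representation with

$$
M+N(s-1)=\sum_{c:\,n_c\ge s}n_c\le e.
$$

This contradicts $e<\nu(s)$. Hence $\mathcal M=(t-t_1)\mathcal M$.

By the first fact, some $q\in\mathcal A$ with $q(t_1,\cdot)=1$ annihilates $\mathcal M$. So do its $t$-derivatives $q^{(r)}$, because $q'=\partial q-q\partial$ in $\mathcal D$. The polynomials $q^{(r)}(t_1,\cdot)$ span a finite-dimensional space containing $1$. By Taylor expansion, this space contains every $q^{(r)}(t,\cdot)$ for $t$ near $t_1$. Choose derivatives that form a basis at $t_1$. They remain a basis nearby, so $1$ is an $\mathcal O$-linear combination of them. Thus $\mathcal M=0$.

Consequently $1=\sum_T(Q_T\partial_T+Q_T'\partial_T\circ\mu)$ near $t_1$, for some $Q_T,Q_T'\in\mathcal D$. Take real parts. Combine finitely many such identities by multiplying on the left with a partition of unity in $t$. Taking formal adjoints gives (8). □

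The identity (8) applies to smooth functions, and its terms integrate to zero only if there are no boundary contributions. The next lemma removes both restrictions.

A *core* for $\eta_j$ consists of a nondegenerate compact interval $I_j$ in the range of $\eta_j$ and a function $\omega_j\in C^1[0,1]$ such that

$$
\int_0^1\varphi(\eta_j(x))\omega_j(x)\,dx=\int\varphi(u)\,du
$$

for all continuous $\varphi$ vanishing outside $I_j$. Every nonconstant $C^2$ function has a core with $\omega_j$ supported inside $(0,1)$. To obtain one, multiply $|\eta_j'|$ by a cutoff on an interval where $\eta_j'\ne0$.

For $E\subset[d]$, let $\mathcal C_E$ be the space of functions

$$
(9)\qquad F\big(\mathbf x_{-E},(\eta_j(x_j))_{j\in E}\big)\prod_{j\in E}\omega_j(x_j),
$$

where $F(\mathbf x_{-E},\mathbf u_E)$ vanishes for $\mathbf u_E\notin\prod_{j\in E}I_j$, and $F$ and all its $\mathbf u_E$-derivatives are $C^1$. In particular, $\mathcal C_\varnothing=C^1([0,1]^d)$.

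For $G\subset[d]$, let $\mathcal N_G^s$ consist of all $f\in C^1([0,1]^d)$ with $\int f\,d\mathbf x_H=0$ for every $H\subset G$ of size $s$. Put $\mathcal N=\mathcal N_{[d]}^s$ and $\mathcal R(\eta)=\mathcal N+\mu(\eta)\mathcal N$.

LEMMA 2. *Fix a core for each component of $\eta$, and let $G\subset[d]$. There are linear maps $R_E:C^1\to\mathcal C_E$ such that*

$$
f-\sum_{E\subset G,\ |E|\ge\nu(s)}R_Ef\ \in\ \mathcal N_G^s+\mu(\eta)\mathcal N_G^s\qquad\text{for all }f\in C^1.
$$

*The function representing $R_Ef$ in (9), and each of its $\mathbf u_E$-derivatives, is bounded by $C\|f\|_\infty$. The constant depends only on the order of the derivative, $\mu$, $d$, $s$, the range of $\eta$ and the intervals $I_j$. In particular, $C^1=\mathcal N_G^s+\mu(\eta)\mathcal N_G^s$ if $|G|<\nu(s)$.*

PROOF. Choose a smooth density $\rho_j$ supported in $I_j$, and define

$$
P_jf=\rho_j(\eta_j(x_j))\,\omega_j(x_j)\int f\,dx_j.
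$$

Then $\int(1-P_j)f\,dx_j=0$, and $P_j$ maps $\mathcal C_E$ into $\mathcal C_{E\cup\{j\}}$ for $j\notin E$.

Let $f\in\mathcal C_E$, with $E\subset G$ and $|E|<\nu(s)$. We claim that $f=\tau+\mu(\eta)\sigma$ with $\sigma,\tau\in\mathcal C_E\cap\mathcal N_E^s$. If $|E|<s$, take $\tau=f$ and $\sigma=0$. Otherwise apply (8) to $F$ in the variables $\mathbf u_E$, after translating one of them by $\sum_{j\notin E}\eta_j(x_j)$. Every $H\subset E$ of size $s$ meets every set $T$ in (8). By the core property, integration over $\mathbf x_H$ annihilates each term $\partial_T(\cdots)$. This proves the claim.

Put $\Gamma=\prod_{j\in G\setminus E}(1-P_j)$. A set $H\subset G$ of size $s$ either lies in $E$ or contains an index of $G\setminus E$. In both cases $\Gamma\sigma$ and $\Gamma\tau$ integrate to zero over $\mathbf x_H$, so they belong to $\mathcal N_G^s$. The remainder

$$
f-\Gamma\tau-\mu(\eta)\Gamma\sigma=(1-\Gamma)\tau+\mu(\eta)(1-\Gamma)\sigma
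$$

is a sum of elements of spaces $\mathcal C_{E'}$ with $E\subsetneq E'\subset G$. It is zero if $E=G$.

Start at $E=\varnothing$, and repeat this step on every term with $|E'|<\nu(s)$. The procedure is linear and terminates. It differentiates only in the variables $u_j$, each of which first enters through the fixed smooth function $\rho_j$. This gives the bounds. □

LEMMA 3. *Let $\xi\ne0$ be an additive $C^2$ function, and suppose that $w\xi\in\mathcal R(\eta)$ for some positive $w\in C^1$. For small $t\ne0$ there are twins $(p_t,\eta+t\xi)$ and $(\widetilde p_t,\eta)$. Both densities converge in $C^1$ to the density proportional to $w/\mu'(\eta)$.*

PROOF. Write $w\xi=\tau+\mu(\eta)\sigma$ with $\sigma,\tau\in\mathcal N$. Set

$$
p_t=w\Big/\int_0^1\mu'(\eta+rt\xi)\,dr,\qquad \widetilde p_t=p_t+t\sigma.
$$

For small $t$ both functions are positive, and they have the same integral. Moreover, $\widetilde p_t-p_t\in\mathcal N$ and $\mu(\eta+t\xi)p_t-\mu(\eta)\widetilde p_t=t\tau\in\mathcal N$. Divide by the common integral. □

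PROOF OF THEOREM 2. (i) By Lemma 2, the map $(\sigma,\tau)\mapsto\tau+\mu(\eta)\sigma$ takes the Banach space $\mathcal N^2$ onto $C^1$. By the open mapping theorem and successive approximation, the same holds with $\widetilde\eta$ near $\eta$, with a uniform bound on suitable preimages. Solve

$$
\tau+\mu(\widetilde\eta)\sigma=[\mu(\eta)-\mu(\widetilde\eta)]p,
$$

and put $\widetilde p=p+\sigma$. Then $\mu(\widetilde\eta)\widetilde p-\mu(\eta)p=-\tau$, and $\widetilde p$ is a positive density if $\varepsilon$ is small.

(ii) With $G=[d]$, Lemma 2 has the single remainder $R_{[d]}$. By its derivative bounds and the Arzelà–Ascoli theorem, this operator is compact on $C^1$. The range of $1-R_{[d]}$ therefore has finite codimension, and it is contained in $\mathcal R(\eta)$. Hence $p\mu'(\eta)\xi\in\mathcal R(\eta)$ for all additive $\xi$ in a subspace of finite codimension. Apply Lemma 3. □

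PROOF OF THEOREM 1. *Sufficiency.* Let $(p,\eta)$ and $(\widetilde p,\widetilde\eta)$ have the same marginals, and put $\xi=\eta-\widetilde\eta$. By (5), the value of

$$
\sum_j\int\xi_j(x_j)\,\Psi_j\big(\mu(\eta(\mathbf x)),\widetilde{\boldsymbol\eta}(\mathbf x)\big)\,p(\mathbf x)\,d\mathbf x
$$

is unchanged if $p$ and $\mu(\eta)$ are replaced by $\widetilde p$ and $\mu(\widetilde\eta)$. It is therefore zero. By the mean value theorem, it equals $\sum_j\int w_j\xi_j\xi\,d\mathbf x$, where $w_j=A_j(\widetilde{\boldsymbol\eta})\mu'(\bar\eta)p$ and $\bar\eta$ lies between $\eta$ and $\widetilde\eta$.

The $\xi_j$ are orthogonal in $L_2(d\mathbf x)$, so $\sum_j\|\xi_j\|_2\le\sqrt d\,\|\xi\|_2$. Under (7) the sum is thus at least $c_0\|\xi\|_2^2$. Case (a) now gives an identified open set when $\nu(s)<d$.

With the common choice, the sum is $\int A(\widetilde{\boldsymbol\eta})\mu'(\bar\eta)p\,\xi^2$, so it suffices that $A(\widetilde{\boldsymbol\eta})>0$. If $\widetilde\eta$ takes values in a short interval around $t_0$, our norming keeps $\widetilde{\boldsymbol\eta}$ near $\mathbf u^0$, where $A>0$. Under the last condition of (ii), $A>0$ wherever $u_+\in J$.

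*Necessity in* (i). Models with no constant component are dense, so this follows from Theorem 2.

*Necessity in* (ii). Suppose that $d<\nu(s+1)$, and let $J'\subset J$ be any open interval. By (4), $\nu(s)>d/2$. Choose $t_*\in J'$ and a small $\varepsilon>0$, so that

$$
\eta^q(\mathbf x)=t_*+\varepsilon\sum_j\cos(2\pi qx_j)
$$

takes values in $J'$ for all integers $q\ge1$. Let $\xi(\mathbf x)=\sum_j(2x_j-1)$. By Lemma 3, it suffices to find $q$ and a positive $w\in C^1$ with $w\xi\in\mathcal R(\eta^q)$. Assume that there are none.

*Step 1: separation.* Let $q$ be a multiple of $4d$. If $(I_j,\omega_j)$ is a core for $\eta_j^1$ supported inside $(0,1)$, then $I_j$ and

$$
4d\,\omega_j(qx\bmod1)\,1\{x\ge1-1/(4d)\}
$$

form a core for $\eta_j^q$. For these cores and $|E|>d/2$, we have $\xi\ge1/2$ on the support of every function in $\mathcal C_E$. Lemma 2 therefore gives, for each $f\in C^1$, a function $w_f\in C^1$ with

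$$
f-w_f\xi\in\mathcal R(\eta^q),\qquad\|w_f\|_\infty\le C\|f\|_\infty,
$$

where $C$ does not depend on $q$.

It follows that every $f$ in the convex set $\{w\xi:w\in C^1,\ w\ge1\}+\mathcal R(\eta^q)$ has $\|f\|_\infty\ge1/C$. Otherwise $w-w_f$ would be positive, with $(w-w_f)\xi\in\mathcal R(\eta^q)$. The Hahn–Banach and Riesz theorems give a signed measure $\Lambda_q$ of total variation one whose integral is at least $1/C$ on this convex set. Consequently,

$$
\Lambda_q\text{ and }\mu(\eta^q)\Lambda_q\text{ annihilate }\mathcal N,\qquad\xi\Lambda_q\ge0,\qquad\int\xi\,d\Lambda_q\ge1/C.
$$

*Step 2: passage to the limit.* Let $\mathsf E_j$ act on measures by integrating out coordinate $j$ and replacing it with an independent uniform coordinate. Put $\Gamma_T=\prod_{j\in T}(1-\mathsf E_j)$. We use the Hoeffding expansion

$$
(10)\qquad 1=\sum_T\Gamma_T\prod_{j\notin T}\mathsf E_j.
$$

For $|T|>k$, the adjoint of $\Gamma_T$ maps $C^1$ into $\mathcal N$. Hence $\Lambda_q$ and $\mu(\eta^q)\Lambda_q$ are sums of terms of uniformly bounded variation, each of which has Lebesgue measure in $s$ coordinates as a factor.

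Push these measures forward under

$$
x_j\mapsto(\vartheta_j,y_j)=(qx_j\bmod1,\ 2x_j-1).
$$

The image of Lebesgue measure converges weakly to the uniform law on $[0,1]\times[-1,1]$. Along a subsequence all the terms converge weakly. We obtain a measure $\Lambda\ne0$ on $[0,1]^d\times[-1,1]^d$ with $y_+\Lambda\ge0$. Both $\Lambda$ and $\Lambda'=\mu(\eta^1(\boldsymbol\vartheta))\Lambda$ are sums of terms, each with a uniform factor in $s$ of the pairs $(\vartheta_j,y_j)$.

*Step 3: smoothing.* The cube $[-1,1]^d$ is the disjoint union of its relatively open faces. Restrict $\Lambda$ and $\Lambda'$ to a face over which $\Lambda\ne0$. Let $E$ index its free coordinates, and let $c$ be the sum of the fixed ones, so that $|c|\le d-|E|$. A term with a uniform factor in a pair outside $E$ restricts to zero.

Convolve in $\mathbf y=\mathbf y_E$ with a smooth probability density of small support on the hyperplane $\sum_{j\in E}y_j=0$. Restrict the result to a slightly smaller open cube $Q=(-1+\epsilon,1-\epsilon)^E$, with $\epsilon<1/d$. For a term that is constant in some $y_j$, this is convolution with a smooth density in the other coordinates. We therefore obtain measures $\Lambda(\mathbf y)$ in $\boldsymbol\vartheta$, depending smoothly on $\mathbf y\in Q$, of the form

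$$
(11)\qquad \Lambda(\mathbf y)=\sum_{H\subset E,\ |H|=s}\Lambda_H(\mathbf y_{E\setminus H})\otimes d\boldsymbol\vartheta_H.
$$

The measures $\Lambda'(\mathbf y)=\mu(\eta^1)\Lambda(\mathbf y)$ have the same form. For small $\epsilon$, the $\Lambda(\mathbf y)$ are not all zero. The convolution preserves the inequality $(c+\sum_{j\in E}y_j)\Lambda(\mathbf y)\ge0$. By continuity, $\Lambda$ and $\Lambda'$ vanish on

$$
\Sigma=\Big\{\mathbf y\in Q:c+\sum_{j\in E}y_j=0\Big\}.
$$

*Step 4: $\Lambda$ vanishes near $\Sigma$.* Let $\mathbf y$ be so close to a point of $\Sigma$ that it can be moved into $\Sigma$ by changing any one chosen coordinate. Apply $\Gamma_T$, acting on $\boldsymbol\vartheta$, to (11), where $T\subset E$. If $|T|>|E|-s$, no term survives. If $|T|=|E|-s$, only $H=E\setminus T$ survives. The result then does not depend on $\mathbf y_H$ and vanishes on $\Sigma$, so it is again zero.

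By (10) in the coordinates $E$, the measure $\Lambda(\mathbf y)$ annihilates $\mathcal N_E^{s+1}$. The same argument applies to $\mu(\eta^1)\Lambda(\mathbf y)$. Since $|E|\le d<\nu(s+1)$, Lemma 2 with $s+1$ in place of $s$ gives $\Lambda(\mathbf y)=0$.

*Step 5: contradiction.* Choose a maximal set $B\subset E$ such that the mixed derivative $\partial_B\Lambda$ in $\mathbf y$ is not identically zero. By maximality, it depends only on $\mathbf y_B$. By (11), both $\partial_B\Lambda$ and $\partial_B\Lambda'$ annihilate $\mathcal N_{E\setminus B}^s$. Lemma 2 then forces $|E\setminus B|\ge\nu(s)>d/2$. Hence

$$
\Big|c+\sum_{j\in B}y_j\Big|\le d-|E\setminus B|<(1-\epsilon)|E\setminus B|.
$$

Every $\mathbf y_B$ can thus be completed to a point of $\Sigma$. Step 4 now gives $\partial_B\Lambda\equiv0$, a contradiction. □

PROOF OF COROLLARY 1. The inequalities follow from (4) and the definitions, and the case $\nu\equiv\infty$ is immediate. Otherwise, since $M\ge N$, we have $N_0s\le\nu(s)\le N_0s+C$. Thus $k_i=(1-1/N_0)d+O(1)$. Finally, $N_0=1$ exactly when $\mu$ is rational. □

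We turn to the estimator. Write $h=n^{-1/5}$, $r_n=n^{-2/5}\sqrt{\log n}$ and $K_{\mathbf h}=\prod_lK_{h_l}(x_l,v_l)$. For $\gamma\in\mathbb B$, put $\Delta_l=\mathbf z_l^T\gamma_l(x_l)$ and $\Delta=\sum_l\Delta_l$. Given continuous weights $w_j(\mathbf x,\mathbf v)$ on the support of $K_{\mathbf h}$, define

$$
(L\gamma)_j(x_j)=\iint w_j\,\Delta\,\mathbf z_jK_{\mathbf h}\,d\mathbf v\,d\mathbf x_{-j}.
$$

Write $L=D+O$, where $D$ collects the terms $l=j$. Thus $D$ multiplies $\gamma_j$ by a $2\times2$ matrix function $D_j$, and $O$ is an integral operator.

LEMMA 4. *Suppose that the weights are bounded by $C_0$ and satisfy (7). For large $n$, the operator $\Pi L$ is invertible on $\mathbb B_0$, with $\|(\Pi L)^{-1}\|\le C$. For $f\in\mathbb B$,*

$$
(12)\qquad\|(\Pi L)^{-1}\Pi f-D^{-1}f\|_\infty\le C\,[D^{-1}f],
$$

*where $[\gamma]=\|O\gamma\|_\infty+\|\gamma-\Pi\gamma\|_\infty\le C\|\gamma\|_1$. The constants are uniform over such weights.*

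PROOF. The corrected kernel lies between the uncorrected kernel and twice that kernel. Therefore the matrices $\int\mathbf z_j\mathbf z_j^TK_{h_j}\,dv_j$ and $D_j$ are uniformly bounded and uniformly positive definite. The kernel of $O$ is continuous and uniformly bounded.

Under the probability measure $\pi=K_{\mathbf h}\,d\mathbf x\,d\mathbf v$, the $\Delta_j$ are independent, and $\|\Delta_j\|_\pi\asymp\|\gamma_j\|_2$. For $x_j\in[2h_j,1-2h_j]$ we have $\int\mathbf z_jK_{h_j}\,dv_j=(1,0)^T$. Hence $\int\Delta_j\,d\pi=O(\sqrt h)\|\gamma_j\|_2$ for $\gamma\in\mathbb B_0$ and $j\ge2$. It follows that $\|\Delta\|_\pi^2=(1+O(\sqrt h))\sum_j\|\Delta_j\|_\pi^2$. By (7),

$$
\langle L\gamma,\gamma\rangle=\sum_j\int w_j\Delta\Delta_j\,d\pi\ge(c_0-O(\sqrt h))\|\Delta\|_\pi^2\ge c\|\gamma\|_2^2.
$$

For $f\in\mathbb B_0$, the Lax–Milgram theorem gives a unique solution of $\Pi L\gamma=f$ in the $L_2$ closure of $\mathbb B_0$, with $\|\gamma\|_2\le C\|f\|_2$. The identity $D\gamma=f-O\gamma+(1-\Pi)L\gamma$ shows that $\gamma$ is continuous and that $\|\gamma\|_\infty\le C\|f\|_\infty$.

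For (12), put $\gamma=D^{-1}f$ and apply $(\Pi L)^{-1}$ to

$$
\Pi f-\Pi L\Pi\gamma=-\Pi O\gamma+\Pi L(\gamma-\Pi\gamma).\qquad\square
$$

From now on, $L$ has the weights $w_j=A_j(\boldsymbol\eta(\mathbf v))\mu'(\eta(\mathbf v))p(\mathbf v)$. Put $\theta_j^*=(\eta_j,h_j\eta_j')^T$, $F=E\widehat F$ and $Z=\widehat F-F$. Primes on these maps denote Fréchet derivatives in $\mathbb B$.

LEMMA 5. *Under A1–A4,*

$$
\|Z(\theta^*)\|_\infty=O_p(r_n),\qquad\sup_{\theta\in\Theta}\|Z'(\theta)\|=O_p(n^{-1/10}),\qquad[D^{-1}Z(\theta^*)]=O_p(\sqrt{\log n/n}).
$$

PROOF. By A2, all responses are bounded by $1/r_n$ with probability tending to one. Consider at most $e^H$ functions, with $H\ge\log n$, each bounded by $C(1+|Y|)K_{h_j}(x,X_j)$ for some $x$. Their variances are $O(1/h)$. Truncating at $|Y|=1/r_n$ changes their means by $O(r_n)$, because $E(Y^2\mid\mathbf X)$ is bounded. Bernstein's inequality bounds the largest of their centered averages by

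$$
(13)\qquad O_p\Big(\sqrt{\frac H{nh}}+\frac H{nhr_n}+r_n\Big).
$$

The summands of $Z_j(\theta^*)$ are Lipschitz in $x_j$ with constant $Ch^{-2}(1+|Y|)$. A grid of mesh $1/n$ and (13), with $H=O(\log n)$, give the first claim. The same argument gives

$$
(14)\qquad\sup_x\mathbb P_{nS}(1+|Y|)K_{h_j}(x,X_j)=O_p(1).
$$

Now let $\theta\in\Theta$ and $\|\gamma\|_\infty\le1$. By the product structure of $\Psi_{jS}$, each coordinate of $(Z'(\theta)\gamma)_j(x_j)$ is the real part of a finite sum of centered averages of functions

$$
Y^\iota K_{h_j}(x_j,X_j)\prod_{l\in S}\varphi_l(X_l),\qquad\iota\in\{0,1\}.
$$

For $l\ne j$, the function $\varphi_l(v_l)$ is $\int\psi(U_l)K_{h_l}\,dx_l$ or $\int\psi'(U_l)\Delta_lK_{h_l}\,dx_l$, where $\psi$ is one of finitely many entire functions. These $\varphi_l$ are uniformly bounded, with Lipschitz constants $C/h$. The same holds for $\varphi_j$, after extending it by constants outside $[x_j-h_j,x_j+h_j]$.

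The class of all such bounded Lipschitz functions has uniform $\epsilon$-nets of log-cardinality $O(1/(h\epsilon))$. Take $\epsilon=n^{-1/10}$ and the grid above for $x_j$. By (14), the discretization error is $O_p(\epsilon)$. Applying (13) with $H=O(n^{3/10})$ proves the second claim.

Finally, the coordinates of $OD^{-1}Z(\theta^*)$ and $(1-\Pi)D^{-1}Z(\theta^*)$ are finite sums of centered averages of functions bounded by $C(1+|Y|)$. Their Lipschitz constants in $x_j$ are at most $Ch^{-2}(1+|Y|)$. Truncation now changes the means by $O(r_n^{3/2})$. The grid and Bernstein's inequality give the third claim. □

PROOF OF THEOREM 3. The kernels integrate to one in $x_l$. Thus (5) gives, for either sampling scheme,

$$
(15)\qquad F_j(\theta)(x_j)=\iint A_j(\mathbf U)[\mu(\eta(\mathbf v))-\mu(U_+)]\,p(\mathbf v)\,\mathbf z_jK_{\mathbf h}\,d\mathbf v\,d\mathbf x_{-j}.
$$

At $\theta^*$, uniformly on the support of $K_{\mathbf h}$,

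$$
(16)\qquad\eta(\mathbf v)-U_+=\tfrac12\sum_l\eta_l''(x_l)(v_l-x_l)^2+o(h^2).
$$

For $\theta\in\Theta$, the mean value theorem in (15) yields $F(\theta)=-L^\theta(\theta-\theta^*)+O(h^2)$. The weights of $L^\theta$ satisfy the conditions of Lemma 4 uniformly, by A4. By Lemmas 4 and 5, all solutions of (6) satisfy

$$
\|\widehat\theta-\theta^*\|_\infty\le C\{h^2+\|Z(\widehat\theta)\|_\infty\}\le O_p(r_n)+O_p(n^{-1/10})\|\widehat\theta-\theta^*\|_\infty.
$$

They therefore all lie within $O_p(r_n)$ of $\theta^*$.

Differentiating (15) gives $\|F'(\theta)+L\|\le C(\|\theta-\theta^*\|_\infty+h^2)$. Take a ball in $\mathbb B_0$ around $\theta^*$ of small fixed radius. By A1 it lies in $\Theta$ for large $n$. With probability tending to one, the map $\theta\mapsto\theta+(\Pi L)^{-1}\Pi\widehat F(\theta)$ has Lipschitz constant at most $1/2$ on this ball, and it moves the center by $O_p(r_n)$. It thus has a unique fixed point there. This proves existence, uniqueness and the uniform rate. The same derivative bounds give

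$$
\widehat\theta-\theta^*=(\Pi L)^{-1}\Pi\{F(\theta^*)+Z(\theta^*)\}+O_p(n^{-1/10}r_n).
$$

Define $\beta\in\mathbb B_0$ to have entries $(\beta_j,0)^T$, and let $e_n=n^{2/5}F(\theta^*)-L\beta$. The norming constants in $\beta$ cancel in $L\beta$. By (15), (16), the symmetry of $K^0$ and dominated convergence, $e_n$ is uniformly bounded and tends to zero at each interior point. Hence $\|e_n\|_1\to0$. From (12) and Lemma 5, at each interior point,

$$
n^{2/5}(\widehat\theta_j-\theta_j^*)(x_j)=(\beta_j(x_j),0)^T+D_j(x_j)^{-1}n^{2/5}Z_j(\theta^*)(x_j)+o_p(1).
$$

Here $D_j(x_j)$ converges to $p_j(x_j)E(A_j\mu'\mid X_j=x_j)\operatorname{diag}(1,\kappa_2)$, and both coordinates of $n^{2/5}Z_j(\theta^*)(x_j)$ have bounded variance.

The first coordinate of $Z_j(\theta^*)(x_j)$ is the sum over $S$ of the centered averages of

$$
K_{h_j}(x_j,X_j)\{\Psi_{jS}(Y,\boldsymbol\eta_S(\mathbf X_S))+O(h^2)(1+|Y|)\}.
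$$

After multiplication by $n^{2/5}$, its variance tends to $\delta_j^{-1}p_j(x_j)\sigma_j^2(x_j)\int(K^0)^2$. The covariances between different $j$ are $O(n^{-1/5})$. The scaled summands are bounded by $Cn^{-2/5}(1+|Y|)$, so the Lindeberg sum is $O(n^{1-2r_0/5})$, which tends to zero by A2. The central limit theorem completes the proof. □

## REFERENCES

[1] ARANDA-ORDAZ, F. J. (1981). On two families of transformations to additivity for binary response data. *Biometrika* **68** 357–363.

[2] ATIYAH, M. F. and MACDONALD, I. G. (1969). *Introduction to Commutative Algebra.* Addison-Wesley, Reading, MA.

[3] BEN-DAVID, S. and DICHTERMAN, E. (1998). Learning with restricted focus of attention. *J. Comput. System Sci.* **56** 277–298.

[4] BULLINS, B., HAZAN, E. and KOREN, T. (2016). The limits of learning with missing data. In *Advances in Neural Information Processing Systems* **29** 3495–3503.

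[5] CESA-BIANCHI, N., SHALEV-SHWARTZ, S. and SHAMIR, O. (2011). Efficient learning with partially observed attributes. *J. Mach. Learn. Res.* **12** 2857–2878.

[6] EHRENPREIS, L. (1970). *Fourier Analysis in Several Complex Variables.* Wiley, New York.

[7] GILOTTE, A., BEN YAHMED, A. and ROHDE, D. (2022). Learning from aggregated data with a maximum entropy model. arXiv:2210.02450.

[8] HOROWITZ, J. and MAMMEN, E. (2004). Nonparametric estimation of an additive model with a link function. *Ann. Statist.* **32** 2412–2443.

[9] HUGGINS, J. H., ADAMS, R. P. and BRODERICK, T. (2017). PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference. In *Advances in Neural Information Processing Systems* **30**.

[10] LEE, Y. K., MAMMEN, E. and PARK, B. U. (2012). Flexible generalized varying coefficient regression models. *Ann. Statist.* **40** 1906–1933.

[11] MAMMEN, E., LINTON, O. and NIELSEN, J. P. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

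[12] RAY CHOUDHURY, J., VERCHAND, K. A., SAMWORTH, R. J. and PANANJADY, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

[13] STONE, C. J. (1986). The dimensionality reduction principle for generalized additive models. *Ann. Statist.* **14** 590–606.

[14] TAN, Z. (2019). On doubly robust estimation for logistic partially linear models. *Statist. Probab. Lett.* **155** 108577.

[15] YANG, Y. and YAO, F. (2021). Online generalized additive model. arXiv:2112.09497.

[16] YU, K., PARK, B. U. and MAMMEN, E. (2008). Smooth backfitting in generalized additive models. *Ann. Statist.* **36** 228–260.
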